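\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,float}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dom}{\mathcal{X}}
\newcommand{\mm}{\mu_{\min}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ninf}[1]{\Vert #1\Vert_{\infty}}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Last Iterate of Stochastic Policy Mirror Descent\\ Is Minimax Optimal}
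\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On convex problems, the last iterate of stochastic mirror descent is known to match the averaged iterate. We study the same question for Markov decision processes, where the objective is non-convex and averaging policies is not justified by Jensen's inequality. With effective horizon $H=1/(1-\gamma)$, the minimax sample complexity of finding an $\epsilon$-optimal policy is $\widetilde{\Theta}(|\cS||\cA|H^{3}/\epsilon^{2})$. Existing last-iterate bounds for unregularized policy mirror descent have $H^{7}$ or $H^{8}$ in place of $H^{3}$, and even Q-learning needs $H^{4}$. We prove that a plain single-loop method attains the minimax rate with its last policy, in high probability and for every $\epsilon\in(0,1]$. The method alternates one natural policy gradient step with one temporal difference step. It uses no variance reduction, mini-batches or added regularization. The critic has a constant step size, and the actor has a warm-up followed by a cooldown. One pathwise analysis covers general mirror maps and composite objectives in the dual averaging form, gives a variance-dependent bound, and extends to a single Markovian trajectory with the same leading term.
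\end{abstract}

\section{Introduction}

We consider the problem of finding an optimal policy in a discounted Markov decision process (MDP) from sampled transitions. A standard approach is Policy Mirror Descent (PMD) \citep{geist,lan}, which runs Composite Stochastic Mirror Descent (CSMD) \citep{duchi} at every state, with estimated action values in the role of stochastic gradients. With the entropy as mirror map, PMD is the natural policy gradient method \citep{kakade}.

For convex objectives, \citet{liuzhou} showed that the last iterate of CSMD attains the optimal rates once the step size decays to zero at the end of the run. Their analysis covers composite objectives and non-Euclidean geometry, and it rests on the convexity of the objective. The last iterate matters even more in policy optimization. The value of a policy is not convex in its action probabilities, so a regret bound does not transfer to the averaged policy by Jensen's inequality. It certifies only a randomly selected iterate, whereas the policy that is deployed is the final one. This suggests our first question:
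\begin{center}
\textit{Q1: Does the last-iterate theory of CSMD survive the loss of convexity in policy optimization?}
\end{center}

A rate of $1/\sqrt{T}$ does not by itself make a method optimal here, because the difficulty of an MDP is governed by the effective horizon $H=1/(1-\gamma)$. The minimax number of transitions needed to find an $\epsilon$-optimal policy is $\widetilde{\Theta}(|\cS||\cA|H^{3}/\epsilon^{2})$. It is attained by solving an estimated model \citep{azar13,agarwal,li20} or by explicit variance reduction \citep{sidford,jin}. The guarantees for plain stochastic approximation are weaker. Q-learning provably needs $H^{4}$ to estimate the optimal action values \citep{li24}. The last-iterate bounds for unregularized PMD scale as $H^{8}$ \citep{xiao22,johnson} or $H^{7}$ \citep{liuliwei}, and they use a large batch in every iteration. Our main question is whether this gap is inherent:
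\begin{center}
\textit{Q2: Can the last iterate of plain stochastic PMD be minimax optimal,\\ with no variance reduction, mini-batches or added regularization?}
\end{center}

Finally, transitions are often collected along one trajectory and are therefore dependent:
\begin{center}
\textit{Q3: Does the same leading term hold under Markovian sampling?}
\end{center}

\subsection{Our Contributions}

We answer all three questions positively.
\begin{itemize}
\item With unbiased action values, a bound of the form found by \citet{liuzhou} holds for the last policy under every step size schedule (Theorem \ref{thm:unbiased}). This answers \textit{Q1} by adapting known arguments, but it gives only $\widetilde{O}(|\cS||\cA|H^{5}/\epsilon^{2})$ transitions.
\item Our main result answers \textit{Q2}. With a one-step temporal difference (TD) critic, the last policy is $\epsilon$-optimal at all states after $\widetilde{O}(|\cS||\cA|H^{3}/\epsilon^{2})$ transitions, in high probability and for every $\epsilon\in(0,1]$ (Theorem \ref{thm:main} and Corollary \ref{cor:minimax}). To our knowledge, this is the first minimax optimal guarantee for a plain actor-critic method.
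\item The core of the analysis is pathwise. In Section \ref{sec:markov}, we use it to answer \textit{Q3}, with a leading term that does not depend on the mixing time.
\end{itemize}

\subsection{Related Work}

\textbf{Last iterate for convex functions:} \citet{shamir} bounded the last iterate by using past iterates as comparators. \citet{orabona} and \citet{defazio} extended that argument to general schedules. Building on \citet{zamani}, \citet{liuzhou} gave a unified treatment of CSMD. The Euclidean theory has since become very precise, with exact worst-case formulas \citep{grimmer,condat} and anytime lower bounds \citep{kornowski}. All of these works assume convexity and unbiased gradients. The critic in our main result is biased, and its errors are correlated over many iterations.

\textbf{Sample complexity of PMD:} Besides the works mentioned above, \citet{lan} obtains a dependence of $H^{5}$ in expectation by adding a vanishing regularizer. The TD-based method of \citet{liuliwei} is the closest to our algorithm. Its analysis requires every Bellman backup to be accurate, which is why it needs large batches. For the average-reward setting, see \citet{arda}.

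\textbf{Error averaging:} It is known that mirror descent updates average the errors of successive backups \citep{azar12,vieillard}, as does Speedy Q-learning \citep{azar11}. Our proof relies on this effect. The closest result is due to \citet{kozuno}, who show that mirror descent value iteration with large batches attains $H^{3}$ for $\epsilon\le1/H$. That guarantee is for a non-stationary policy assembled from the past iterates, and their bound for the last policy is polynomially worse in $H$. Running an online learner at each state goes back to \citet{evendar}.

\textbf{Minimax optimal methods and lower bounds:} The lower bound $\widetilde{\Omega}(|\cS||\cA|H^{3}/\epsilon^{2})$ is due to \citet{azar13}; see \citet{sidford} for the version for policies. Variance reduction attains it for value iteration \citep{sidford,jin}, for estimating action values by Q-learning \citep{wainwright}, and for a mirror descent variant of value iteration \citep{jia}. Averaged Q-learning has an optimal leading term for estimation under an additional regularity condition \citep{li23}. The widest known ranges of accuracy are $\epsilon\le\sqrt{H}$ with variance reduction \citep{jin} and $\epsilon\le H$ with a stored model \citep{li20}. Our range $\epsilon\le1$ is that of \citet{sidford}.

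\section{Preliminaries}

\textbf{Notations:} $\cS$ and $\cA$ are finite sets of states and actions, $\cZ\coloneqq\cS\times\cA$, and $\dom$ is the probability simplex over $\cA$. Products, ratios, absolute values and inequalities of vectors are entrywise. A function on $\cS$ is also regarded as a function on $\cZ$ that ignores the action. We write $[T]\coloneqq\{1,\dots,T\}$ and $a\land b\coloneqq\min\{a,b\}$. The symbols $O$ and $\lesssim$ hide only absolute constants, and $\widetilde{O}$ also hides logarithms.

The MDP has transition kernel $P$, cost $c\in\R^{\cZ}$, discount factor $\gamma\in(0,1)$ and horizon $H\coloneqq1/(1-\gamma)$. A policy is a map $\pi:\cS\to\dom$. For $V\in\R^{\cS}$ and $Q\in\R^{\cZ}$, let
\[
(PV)(z)\coloneqq\sum_{s'}P(s'\mid z)V(s'),\qquad\ip{\pi}{Q}(s)\coloneqq\ip{\pi(s)}{Q(s,\cdot)},\qquad P^{\pi}V\coloneqq\ip{\pi}{PV}.
\]
We allow a composite term $h:\dom\to\R$, and $h=0$ gives the usual MDP. The values of a policy are defined by
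\[
Q^{\pi}=c+\gamma PV^{\pi},\qquad V^{\pi}=\ip{\pi}{Q^{\pi}}+h(\pi).
\]
There is a policy $\pi^{*}$ that minimizes $V^{\pi}$ at all states. Its values satisfy $V^{*}(s)=\min_{p\in\dom}\ip{p}{Q^{*}(s,\cdot)}+h(p)$. The matrix $(I-\gamma P^{\pi})^{-1}$ is non-negative, and each of its rows sums to $H$.

Our results use the following assumptions.
\begin{enumerate}
\item[\textbf{1.}] \textbf{Bounded costs:} $h$ is convex and continuous, $c\ge0$, $h\ge0$, and $\max c+\max h\le1$.
\item[\textbf{2.}] \textbf{Mirror map:} $\psi$ is continuous and strictly convex on $\dom$, with $\min\psi=0$ and $\max\psi=D$.
\item[\textbf{3A.}] \textbf{Unbiased action values:} Given the current policy $\pi^{t}$, we observe $\widehat{Q}^{t}$ with $\E[\widehat{Q}^{t}\mid\F^{t-1}]=Q^{\pi^{t}}$, where $\F^{t}$ is the natural filtration. For a norm $\Vert\cdot\Vert$ on $\R^{\cA}$ and all $s$, we have $\E[\Vert(\widehat{Q}^{t}-Q^{\pi^{t}})(s,\cdot)\Vert_{*}^{2}\mid\F^{t-1}]\le\sigma_{0}^{2}$.
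\item[\textbf{3B.}] \textbf{Independent transitions:} In iteration $t$, we observe a set $\cB_{t}\subseteq\cZ$ and a next state $s'_{t}(z)$ for each $z\in\cB_{t}$. Given the past, $z\in\cB_{t}$ has a fixed probability $\mu(z)\ge\mm>0$. Given the past and the event $z\in\cB_{t}$, the state $s'_{t}(z)$ has law $P(\cdot\mid z)$.
\end{enumerate}
Assumption 3B includes the generative model, where $\cB_{t}=\cZ$ and $\mm=1$. It also includes the case of one transition per iteration, from a pair drawn according to $\mu$. The algorithm needs only the lower bound $\mm$.

We measure the intrinsic noise of the MDP by
\[
\sigma\coloneqq\gamma\sqrt{P\big((V^{*})^{2}\big)-(PV^{*})^{2}}\in\R^{\cZ},\qquad\cC\coloneqq\max_{\pi}\ninf{(I-\gamma P^{\pi})^{-1}\ip{\pi}{\sigma}}.
\]
The next two facts are versions of the total variance bound of \citet{azar13} and of the inequality of \citet{freedman}. Appendix \ref{app:tech} contains their proofs.

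\begin{lem}\label{lem:variance}
Under Assumption 1, $\cC\le\frac{3}{2}H^{3/2}$.
\end{lem}

\begin{lem}\label{lem:freedman}
Let $d_{1},\dots,d_{t}$, with $t\le T$, be martingale differences bounded in absolute value by a constant $b>0$. Let $v$ be the (random) sum of their conditional variances. For any $\iota\ge1$, with probability at least $1-2Te^{-\iota}$, we have $|\sum_{j}d_{j}|\le2\sqrt{\iota v}+\iota b$.
\end{lem}

\subsection{Convergence Criterion}

Our main results bound $\ninf{V^{\pi^{T}}-V^{*}}$, the loss of the last policy at the worst initial state. This asks for more than an estimate of $Q^{*}$. A policy that is greedy for an $\epsilon$-accurate estimate can lose order $H\epsilon$, so passing through $Q^{*}$ may cost a factor $H^{2}$ in sample complexity. The criterion also involves no distribution mismatch coefficient.

\section{Last-Iterate Convergence of Stochastic Policy Mirror Descent}\label{sec:main}

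The theorems in this section are proved in Appendix \ref{app:main}.

\subsection{Unbiased Action Values}

We begin with CSMD applied at every state:
\begin{equation}\label{eq:csmd}
\pi^{t+1}(s)=\argmin_{p\in\dom}\;h(p)+\ip{\widehat{Q}^{t}(s,\cdot)}{p}+\frac{D_{\psi}(p,\pi^{t}(s))}{\eta_{t}}.
\end{equation}
Here $D_{\psi}$ is the Bregman divergence, and as usual $\psi$ is assumed to be differentiable at the iterates.

\begin{thm}\label{thm:unbiased}
Under Assumptions 1, 2 and 3A, suppose that $\psi$ is $1$-strongly convex and that $p\mapsto\ip{Q^{\pi}(s,\cdot)}{p}+h(p)$ is $M$-Lipschitz for all $\pi$ and $s$, both with respect to $\Vert\cdot\Vert$. Let $D_{1}\coloneqq\max_{s}D_{\psi}(\pi^{*}(s),\pi^{1}(s))$. For any positive step sizes and any state $s$, the iteration \eqref{eq:csmd} satisfies
\[
\E\big[V^{\pi^{T}}(s)-V^{*}(s)\big]\le\frac{HD_{1}}{\sum_{t=1}^{T}\eta_{t}}+H(M^{2}+\sigma_{0}^{2})\sum_{t=1}^{T}\frac{\eta_{t}^{2}}{\sum_{j=(t+1)\land T}^{T}\eta_{j}}.
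\]
For $\eta_{t}=\eta(T-t+1)/T^{3/2}$ with $\eta=\sqrt{D_{1}/(M^{2}+\sigma_{0}^{2})}$, the bound is $O\big(H(M+\sigma_{0})\sqrt{D_{1}/T}\big)$.
\end{thm}

For example, take $h=0$, the entropy and the $\ell_{1}$ norm, and estimate each action value by one rollout of geometric length. Then $M\le H$ and $\sigma_{0}=\widetilde{O}(H)$. The method needs $\widetilde{O}(H^{4}/\epsilon^{2})$ iterations, each using $|\cZ|H$ transitions on average. A direct transfer of the convex theory therefore misses the minimax rate by a factor $H^{2}$.

\subsection{Optimal Rates via a Temporal Difference Critic}

\begin{algorithm}[h]
\caption{\label{alg:main}Policy Mirror Descent with a One-Step TD Critic}
\textbf{Input:} $Q^{1}=0$, actor step sizes $\eta_{t\in[T]}>0$, critic step size $\alpha\in(0,1]$.

\textbf{for} $t=1$ \textbf{to} $T$ \textbf{do}

\quad$\pi^{t}(s)=\argmin_{p\in\dom}\;\psi(p)+\sum_{j=1}^{t}\eta_{j}\big(\ip{Q^{j}(s,\cdot)}{p}+h(p)\big)$ for $s\in\cS$

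\quad$V^{t}=\ip{\pi^{t}}{Q^{t}}+h(\pi^{t})$

\quad$Q^{t+1}(z)=(1-\alpha)Q^{t}(z)+\alpha\big(c(z)+\gamma V^{t}(s'_{t}(z))\big)$ for $z\in\cB_{t}$, and $Q^{t+1}(z)=Q^{t}(z)$ otherwise

\textbf{Return} $\pi^{T}$
\end{algorithm}

Algorithm \ref{alg:main} replaces the rollouts by one TD step. We write the actor in the dual averaging form \citep{nesterov,xiao10}. If $h=0$ and $\psi$ is differentiable in the relative interior of $\dom$ and keeps the iterates there, this is exactly the mirror descent step \eqref{eq:csmd} driven by the critic. In particular, the shifted negative entropy gives $D=\log|\cA|$ and
\[
\pi^{t}(a\mid s)\propto\pi^{t-1}(a\mid s)\exp\big(-\eta_{t}Q^{t}(s,a)\big),
\]
which is the tabular natural actor-critic method. The algorithm stores $O(|\cZ|)$ numbers.

For an arbitrary $\eta>0$, we use the step sizes
\begin{equation}\label{eq:steps}
\eta_{t}=\eta(1-\nu)^{|t-t_{0}|},\qquad t_{0}=\left\lceil\frac{T}{2}\right\rceil,\qquad\nu=\frac{4\log T}{T},\qquad\alpha=\frac{20H\nu}{\mm}.
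\end{equation}
Given $\delta\in(0,1)$, we write $n\coloneqq\mm T$ and $\iota\coloneqq\log(12|\cZ|T^{2}/\delta)$.

\begin{thm}\label{thm:main}
There is an absolute constant $C_{0}$ with the following property. Under Assumptions 1, 2 and 3B, if $n\ge C_{0}H^{3}\iota^{3}$, then with probability at least $1-\delta$, Algorithm \ref{alg:main} with the step sizes \eqref{eq:steps} satisfies
\[
\ninf{V^{\pi^{T}}-V^{*}}\le O\left(\cC\sqrt{\frac{\iota^{3}}{n}}+\frac{H^{3}\iota^{3}}{n}+\frac{HD\log T}{\eta T}\right).
\]
\end{thm}

\begin{cor}\label{cor:minimax}
In the setting of Theorem \ref{thm:main}, take any $\eta\ge D$. With probability at least $1-\delta$,
\[
\ninf{V^{\pi^{T}}-V^{*}}\le O\left(\sqrt{\frac{H^{3}\iota^{3}}{\mm T}}\right).
\]
Hence, with a generative model or with one uniformly drawn pair per iteration, and for every $\epsilon\in(0,1]$, the last policy is $\epsilon$-optimal after $\widetilde{O}\big(|\cS||\cA|H^{3}/\epsilon^{2}\big)$ transitions.
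\end{cor}

Corollary \ref{cor:minimax} matches the lower bound for all algorithms up to logarithmic factors. The step sizes do not depend on $\delta$ or $\cC$, so the method adapts to the variance of the instance. For example, the error is $\widetilde{O}(H^{3}/n)$ when the transitions are deterministic. There is also no upper limit on $\eta$.

Up to logarithms, $\alpha$ is the constant step size used for Q-learning by \citet{li24}. The two critics differ only in that the minimum over actions is replaced by an expectation under $\pi^{t}$. Our bound on an individual $Q^{t}$ is no better than the Q-learning rate $\widetilde{O}(H^{2}/\sqrt{n})$. The guarantee for the policy is thus stronger, by a factor $\sqrt{H}$, than the one for the critic that trains it.

Geometrically increasing step sizes are common in PMD \citep{xiao22}, and here they remove the effect of the initial critic. The cooldown has the same purpose as the decaying step sizes of \citet{liuzhou}: it turns a statement about the whole run into one about its last iterate.

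\section{Unified Theoretical Analysis}\label{sec:analysis}

This section explains the proof through three lemmas, which are proved in Appendix \ref{app:analysis}. They hold for every realization of the samples. Throughout, we suppose that Assumptions 1 and 2 hold, that $\mm\le\mu\le1$, and that the step sizes are given by \eqref{eq:steps} with $0<\alpha\le1/2$.

By induction, $0\le Q^{t}\le H-\max h$. Thus $\ip{Q^{t}(s,\cdot)}{p}+h(p)\in[0,H]$ for all $p\in\dom$, and $|Q^{t+1}-Q^{t}|\le\alpha H$. Let
\[
\Delta^{t}\coloneqq Q^{t}-Q^{*},\qquad e^{t}\coloneqq V^{t}-V^{*},\qquad g^{\pi}\coloneqq\ip{\pi}{Q^{*}}+h(\pi)-V^{*}\ge0.
\]
Then $|\Delta^{t}|\le H$ and $|e^{t}|\le H$. The definitions give
\begin{equation}\label{eq:gap}
e^{t}=\ip{\pi^{t}}{\Delta^{t}}+g^{\pi^{t}},\qquad(I-\gamma P^{\pi})(V^{\pi}-V^{*})=g^{\pi}.
\end{equation}
Let $I^{t}$ be the indicator of $\cB_{t}$. For $z\in\cB_{t}$, let $y^{t}(z)\coloneqq c(z)+\gamma V^{t}(s'_{t}(z))-Q^{t}(z)$ be the TD error. Its mean over the next state is $\bar{y}^{t}\coloneqq\gamma Pe^{t}-\Delta^{t}$, and both are bounded by $H$ in absolute value. With $\beta\coloneqq\alpha\mu\in\R^{\cZ}$ and $\xi^{t}\coloneqq I^{t}y^{t}/\mu-\bar{y}^{t}$, the critic obeys
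\begin{equation}\label{eq:critic}
\Delta^{t+1}=\Delta^{t}+\beta\big(\gamma Pe^{t}-\Delta^{t}+\xi^{t}\big).
\end{equation}
We work with the weighted sums
\[
\Lambda_{t}\coloneqq\sum_{j\le t}\eta_{j},\qquad R^{t}\coloneqq\sum_{j\le t}\eta_{j}\Delta^{j},\qquad W^{t}\coloneqq\sum_{j\le t}\eta_{j}e^{j},\qquad E^{t}\coloneqq\sum_{j\le t}\eta_{j}\xi^{j},
\]
and set $\Lambda\coloneqq\Lambda_{T}$.

The first idea is to bound the regret of the actor from both sides. The sum $W^{t}$ is the excess loss that the actor has incurred. The quantity $L^{t}\coloneqq\ip{\pi^{t}}{R^{t}}+\Lambda_{t}g^{\pi^{t}}$ is the excess loss it would have incurred by playing $\pi^{t}$ from the start. Q-learning follows the current noise, so it can incur much less loss than any fixed policy, and this is the source of its bias. Our actor cannot do so against a slowly moving critic.

\begin{lem}\label{lem:actor}
Let $\Gamma\coloneqq D+H\eta+\alpha H\Lambda$. For all $t\in[T]$,
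\[
W^{t}\le\ip{\pi^{*}}{R^{t}}+\Gamma\qquad\text{and}\qquad|W^{t}-L^{t}|\le\Gamma.
\]
Moreover, $V^{t+1}\le V^{t}+\alpha H$ for $t<T$.
\end{lem}

As a consequence, $R^{t}$ behaves like damped value iteration perturbed by the \emph{cumulative} noise $E^{t}$. The second idea is to measure it in a weighted norm whose contraction margin dominates the noise at every pair. Let $u_{0}\ge0$ solve $u_{0}(s)=\max_{a}(\sigma+\gamma Pu_{0})(s,a)$, so that $\ninf{u_{0}}=\cC$. Put $u\coloneqq u_{0}+\cC\in\R^{\cS}$ and $\kappa\coloneqq u-\gamma Pu\in\R^{\cZ}$. Then
\begin{equation}\label{eq:barrier}
\sigma+\frac{\cC}{H}\le\kappa\le u\le2\cC\le2H\kappa.
\end{equation}
If $\cC=0$, we replace it by an arbitrarily small positive number, and \eqref{eq:barrier} remains true. Because \eqref{eq:barrier} holds for all actions, it applies to policies that depend on the samples.

Let $N^{1}\coloneqq0$ and $N^{t+1}\coloneqq(1-\beta)N^{t}+\beta\Lambda_{t}\xi^{t}$ be the short-term noise, and define
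\begin{gather*}
G\coloneqq\Gamma+\frac{H(\eta_{1}+\eta_{T})}{\alpha\mm},\qquad m\coloneqq\max_{t\in[T]}\Lambda_{t}\big(\ninf{\Delta^{t}}+\ninf{e^{t}}\big),\\
Z\coloneqq\max_{t\in[T]}\left\Vert\frac{|E^{t}|+G}{\kappa}\right\Vert_{\infty},\qquad Z'\coloneqq\max_{t\in[T]}\left\Vert\frac{N^{t}}{\kappa}\right\Vert_{\infty}.
\end{gather*}

\begin{lem}\label{lem:core}
The following bounds hold:
\[
\text{(i) }\ |R^{t}|\le2Zu\ \text{ for all }t\in[T],\qquad\text{(ii) }\ \ninf{V^{\pi^{T}}-V^{*}}\le\frac{10\,\cC Z}{\Lambda},\qquad\text{(iii) }\ m\le\cC(32Z+8Z').
\]
\end{lem}

Part (i) says that the weighted average of the critics is accurate. Part (ii) transfers this accuracy to the last policy without the usual loss of a factor $H$. The cooldown enters here: up to noise and small corrections, the Bellman residual of $R^{T}$ is proportional to the final step size $\eta_{T}$.

The variance of $E^{t}$ depends on the errors of the individual critics, and part (iii) controls them. The larger quantity $Z'$ affects the policy only through this variance. Our last lemma resolves the resulting circular dependence.

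\begin{lem}\label{lem:close}
Let $\chi\ge1$ and $\omega,b\ge0$ satisfy $\omega\sqrt{\chi H^{3}}\le1/80$. Suppose that for all $t\in[T]$,
\begin{equation}\label{eq:noise}
|E^{t}|+G\le\omega\big(\Lambda\sigma+\sqrt{\chi}\,m\big)+b,\qquad|N^{t}|\le\sqrt{H}\,\omega\big(\Lambda\sigma+\sqrt{\chi}\,m\big)+b.
\end{equation}
Then $\ninf{V^{\pi^{T}}-V^{*}}\le20(\omega\cC+Hb/\Lambda)$.
\end{lem}

It remains only to verify \eqref{eq:noise} for a given sampling model. For independent transitions, we can take $\chi=1$.

\section{Last-Iterate Convergence under Markovian Noise}\label{sec:markov}

We now run Algorithm \ref{alg:main} on a single trajectory, using every transition once.

\subsection{Additional Related Work}

\textbf{Learning from one trajectory:} For off-policy natural actor-critic methods with an inner evaluation loop, \citet{khodadadian} and \citet{chen} prove sample complexities of $\widetilde{O}(\epsilon^{-3})$ and $\widetilde{O}(\epsilon^{-2})$, respectively. Their leading terms contain higher powers of both $H$ and $1/\mm$. Variance-reduced Q-learning estimates $Q^{*}$ with leading term $\widetilde{O}(H^{3}/(\mm\epsilon^{2}))$ \citep{li22}. For non-ergodic guarantees for mirror descent under Markovian noise, see \citet{biyikoglu}.

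\subsection{New Assumption and Some Discussions}

\begin{enumerate}
\item[\textbf{3C.}] \textbf{Single trajectory:} The pairs $z_{t}=(s_{t},a_{t})$ are generated by a fixed behavior policy from an arbitrary start. They form an irreducible aperiodic chain with stationary law $\mu\ge\mm$. Iteration $t$ uses $\cB_{t}=\{z_{t}\}$ and $s'_{t}(z_{t})=s_{t+1}$.
\end{enumerate}
Let $\tm\ge1$ be the mixing time of this chain to total variation distance $1/4$. The noise $\xi^{t}$ is no longer a martingale difference, and we treat it by the Poisson equation, as is classical in stochastic approximation \citep{benveniste}. That method needs slowly moving iterates, while our policy can change abruptly when $\eta$ is large. The one-sided bound $V^{t+1}\le V^{t}+\alpha H$ of Lemma \ref{lem:actor} is enough, because it controls the total variation of $V^{t}$ over time.

\subsection{The Rate under Markovian Noise}

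\begin{thm}\label{thm:markov}
There is an absolute constant $C_{0}$ with the following property. Under Assumptions 1, 2 and 3C, let $\chi\coloneqq\tm^{2}/\mm$. If $n\ge C_{0}\chi H^{3}\iota^{3}$, then with probability at least $1-\delta$, Algorithm \ref{alg:main} with the step sizes \eqref{eq:steps} satisfies
\[
\ninf{V^{\pi^{T}}-V^{*}}\le O\left(\cC\sqrt{\frac{\iota^{3}}{n}}+\frac{\chi H^{3}\iota^{3}}{n}+\frac{HD\log T}{\eta T}\right).
\]
In particular, for $\eta\ge D$ and $\epsilon\in(0,1]$, the last policy is $\epsilon$-optimal after a trajectory of length
\[
\widetilde{O}\left(\frac{H^{3}}{\mm\epsilon^{2}}+\frac{\tm^{2}H^{3}}{\mm^{2}\epsilon}\right).
\]
\end{thm}

The leading term is the same as for independent transitions, and the algorithm does not need to know $\tm$. We do not claim that the lower-order term is tight. The proof is in Appendix \ref{app:markov}.

\section{Conclusion}

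We have shown that the last iterate of a plain natural actor-critic method is minimax optimal, up to logarithmic factors, for tabular discounted MDPs. As in convex optimization, a suitable step size schedule is all that the last iterate needs. Several questions remain. The optimal rate is proved for a known $T$ and for $\epsilon\le1$. For mirror maps that reach the boundary of the simplex, and for $h\neq0$, it is proved only in the dual averaging form. On-policy sampling and function approximation are also outside the present analysis.

\appendix

\section{Technical Lemmas}\label{app:tech}

\subsection{Proof of Lemma \ref{lem:variance}}

\begin{proof}
Testing the Bellman equation with a deterministic action gives $V^{*}\le1+\gamma PV^{*}$ on $\cZ$. Since $0\le V^{*}\le H$, it follows that $(\gamma PV^{*})^{2}\ge(V^{*})^{2}-2H$. With $U\coloneqq H^{2}-(V^{*})^{2}\in[0,H^{2}]$, we get
\[
\sigma^{2}\le\gamma P\big((V^{*})^{2}\big)-(V^{*})^{2}+2H=U-\gamma PU+H.
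\]
Let $w\coloneqq(U+2H^{2})/(2\sqrt{H})$. By the AM-GM inequality, $\sigma\le(\sigma^{2}+H)/(2\sqrt{H})\le w-\gamma Pw$. Hence $(I-\gamma P^{\pi})^{-1}\ip{\pi}{\sigma}\le w\le\frac{3}{2}H^{3/2}$ for every $\pi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:freedman}}

\begin{proof}
Since $e^{x}\le1+x+x^{2}$ for $|x|\le1$, iterated conditioning gives $\E\exp(\pm\lambda\sum_{j}d_{j}-\lambda^{2}v)\le1$ for $0<\lambda\le1/b$. Apply Markov's inequality with both signs and with $\lambda=1/(kb)$ for $k\in[T]$. With probability at least $1-2Te^{-\iota}$,
\[
\Big|\sum_{j}d_{j}\Big|\le\frac{v}{kb}+kb\iota\qquad\text{for all }k\in[T].
\]
Choose $k=\max\{1,\lceil\sqrt{v/\iota}/b\rceil\}$, which is at most $T$ because $v\le Tb^{2}$.
\end{proof}

\section{Missing Proofs in Section \ref{sec:analysis}}\label{app:analysis}

We set $\eta_{0}\coloneqq0$. By \eqref{eq:steps} and $\alpha\le1/2$, we have $\nu\le1/2$ and $\nu/\beta\le1/(20H)$. Also,
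\begin{equation}\label{eq:increments}
\eta_{j}-\eta_{j-1}=\nu\eta_{j}\quad(2\le j\le t_{0}),\qquad\eta_{j}-\eta_{j-1}=-\frac{\nu}{1-\nu}\eta_{j}\quad(j>t_{0}).
\end{equation}
Summing these increments gives
\begin{equation}\label{eq:eta}
\eta_{t}\le\eta_{1}+\nu\Lambda_{t}\qquad\text{for all }t\in[T].
\end{equation}

\subsection{Proof of Lemma \ref{lem:actor}}

\begin{proof}
Fix a state and omit it from the notation. Let $f_{j}(p)\coloneqq\ip{Q^{j}}{p}+h(p)\in[0,H]$, so that $V^{j}=f_{j}(\pi^{j})$. Define
\[
\Phi_{t}\coloneqq\min_{p\in\dom}\;\psi(p)+\sum_{j\le t}\eta_{j}\big(f_{j}(p)-V^{*}\big).
\]
The minimum is attained at $\pi^{t}$, where $\pi^{0}\coloneqq\argmin\psi$ and $\Phi_{0}=0$. Thus $\Phi_{t}=L^{t}+\psi(\pi^{t})$. Taking $p=\pi^{*}$ shows that $\Phi_{t}\le\ip{\pi^{*}}{R^{t}}+D$.

As in the be-the-leader argument \citep{kalai}, we test $\Phi_{j-1}$ with $\pi^{j}$ and $\Phi_{j}$ with $\pi^{j-1}$ to obtain
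\begin{equation}\label{eq:leader}
\eta_{j}\big(V^{j}-V^{*}\big)\le\Phi_{j}-\Phi_{j-1}\le\eta_{j}\big(f_{j}(\pi^{j-1})-V^{*}\big).
\end{equation}
Set $V^{0}\coloneqq f_{1}(\pi^{0})\in[0,H]$. Since the critic moves by at most $\alpha H$ in each step, $f_{j}(\pi^{j-1})\le V^{j-1}+\alpha H$ for all $j\ge1$. Together with \eqref{eq:leader}, this proves $V^{j}\le V^{j-1}+\alpha H$. Summing \eqref{eq:leader} gives
\[
0\le\Phi_{t}-W^{t}\le\alpha H\Lambda+\sum_{j\le t}\eta_{j}(V^{j-1}-V^{j})=\alpha H\Lambda+\sum_{j\le t}(\eta_{j}-\eta_{j-1})V^{j-1}-\eta_{t}V^{t}\le\alpha H\Lambda+H\eta.
\]
The last step holds because $V^{j}\in[0,H]$ and the positive increments of the schedule sum to $\eta$. The two remaining claims follow from $0\le\psi(\pi^{t})\le D$ and the upper bound on $\Phi_{t}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:core}}

\begin{proof}
Multiply \eqref{eq:critic} at time $j$ by $\eta_{j}/\beta$ and sum by parts over $j\le t$. This gives
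\begin{equation}\label{eq:identity}
\frac{\eta_{t}\Delta^{t+1}}{\beta}=\gamma PW^{t}-R^{t}+E^{t}+B^{t},\qquad B^{t}\coloneqq\frac{1}{\beta}\sum_{j\le t}(\eta_{j}-\eta_{j-1})\Delta^{j}.
\end{equation}
By \eqref{eq:increments},
\[
\beta B^{t}=(1-\nu)\eta_{1}\Delta^{1}+\nu R^{t\land t_{0}}-\frac{\nu}{1-\nu}\big(R^{t}-R^{t\land t_{0}}\big).
\]
Since $\nu+2\nu/(1-\nu)\le5\nu$ and $\nu/\beta\le1/(20H)$, we have
\begin{equation}\label{eq:B}
|B^{t}|\le\frac{H\eta_{1}}{\alpha\mm}+\frac{1}{4H}\max_{j\le t}|R^{j}|.
\end{equation}

\textbf{Part (i).} We use induction on $t$. First, $|R^{1}|\le H\eta_{1}\le G\le Z\kappa\le Zu$. Now suppose that $|R^{j}|\le2Zu$ for all $j\le t$. Lemma \ref{lem:actor} and $g^{\pi^{t}}\ge0$ give $\ip{\pi^{t}}{R^{t}}-\Gamma\le W^{t}\le\ip{\pi^{*}}{R^{t}}+\Gamma$. As $u$ does not depend on the action,
\begin{equation}\label{eq:W}
|W^{t}|\le2Zu+\Gamma.
\end{equation}
Since $u\le2H\kappa$, the last term in \eqref{eq:B} is at most $Z\kappa$. The definitions of $G$ and $Z$ then give
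\begin{equation}\label{eq:margin}
\Gamma+|E^{t}|+|B^{t}|+\frac{H\eta_{T}}{\alpha\mm}\le2Z\kappa.
\end{equation}
Combining \eqref{eq:W} and \eqref{eq:margin}, we get
\[
|\gamma PW^{t}+E^{t}+B^{t}|\le2Z\gamma Pu+2Z\kappa=2Zu.
\]
If $t<T$, then $R^{t+1}=R^{t}+\eta_{t+1}\Delta^{t+1}$ and \eqref{eq:identity} yield
\[
R^{t+1}=(1-\lambda)R^{t}+\lambda\big(\gamma PW^{t}+E^{t}+B^{t}\big),\qquad\lambda\coloneqq\frac{\beta\eta_{t+1}}{\eta_{t}}\le\frac{\alpha}{1-\nu}\le1.
\]
Hence $|R^{t+1}|\le2Zu$. This proves (i), and it shows that \eqref{eq:W} and \eqref{eq:margin} hold for all $t\in[T]$.

\textbf{Part (ii).} Write $\pi=\pi^{T}$. By \eqref{eq:identity} and \eqref{eq:margin} at $t=T$, and by $|\Delta^{T+1}|\le H$,
\[
R^{T}\ge\gamma PW^{T}+\Gamma-2Z\kappa.
\]
Using Lemma \ref{lem:actor} and $\ip{\pi}{\kappa}=(I-\gamma P^{\pi})u$, we obtain
\[
\Lambda g^{\pi}=L^{T}-\ip{\pi}{R^{T}}\le W^{T}+\Gamma-\ip{\pi}{R^{T}}\le(I-\gamma P^{\pi})\big(W^{T}+2Zu\big).
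\]
Apply the non-negative matrix $(I-\gamma P^{\pi})^{-1}$. By \eqref{eq:gap}, \eqref{eq:W} and $\Gamma\le Zu$,
\[
0\le\Lambda(V^{\pi}-V^{*})\le W^{T}+2Zu\le5Zu\le10\,\cC Z.
\]

\textbf{Part (iii).} Let $X^{t}\coloneqq\Lambda_{t}\Delta^{t}-R^{t}$ and $J\coloneqq\max_{t\in[T]}\ninf{X^{t}/u}$. Then $X^{1}=0$, and $X^{t+1}=\Lambda_{t}\Delta^{t+1}-R^{t}$ for $t<T$. By \eqref{eq:gap},
\begin{equation}\label{eq:e}
\Lambda_{t}e^{t}=\ip{\pi^{t}}{X^{t}}+L^{t}.
\end{equation}
Multiplying \eqref{eq:critic} by $\Lambda_{t}$ and subtracting the recursion for $N^{t}$, we find that for $t<T$,
\begin{equation}\label{eq:X}
X^{t+1}-N^{t+1}=(1-\beta)(X^{t}-N^{t})+\beta\big(\gamma P\ip{\pi^{t}}{X^{t}}+\zeta^{t}\big),\qquad\zeta^{t}\coloneqq\gamma PL^{t}-R^{t}.
\end{equation}
By \eqref{eq:identity}, $\zeta^{t}=\gamma P(L^{t}-W^{t})-E^{t}-B^{t}+\eta_{t}\Delta^{t+1}/\beta$. By Lemma \ref{lem:actor} and \eqref{eq:margin}, the first three terms together are at most $2Z\kappa$ in absolute value. For the last one, \eqref{eq:eta} gives
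\[
\frac{\eta_{t}|\Delta^{t+1}|}{\beta}\le\frac{H\eta_{1}}{\alpha\mm}+\frac{|X^{t+1}|+|R^{t}|}{20H}\le Z\kappa+\frac{(J+2Z)\kappa}{10}.
\]
Thus $|\zeta^{t}|\le(4Z+J/10)\kappa$. Also, $|\gamma P\ip{\pi^{t}}{X^{t}}|\le J\gamma Pu=J(u-\kappa)$.

The recursion \eqref{eq:X} starts at zero and takes convex combinations, so $|X^{t}-N^{t}|$ never exceeds the sum of these two bounds. Since $|N^{t}|\le Z'\kappa$,
\[
|X^{t}|\le Ju+\Big(4Z+Z'-\frac{9J}{10}\Big)\kappa\qquad\text{for all }t\in[T].
\]
At a time and a pair that attain $J$, the left side equals $Ju$. The bracket is therefore non-negative, and $J\le5Z+2Z'$.

Finally, $\Lambda_{t}|\Delta^{t}|\le(J+2Z)u$. We also have $|L^{t}|\le2Zu+2\Gamma\le4Zu$, so \eqref{eq:e} gives $\Lambda_{t}|e^{t}|\le(J+4Z)u$. Hence $m\le2\cC(2J+6Z)\le\cC(32Z+8Z')$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:close}}

\begin{proof}
Let $\theta\coloneqq\omega\sqrt{\chi H^{3}}\le1/80$. Divide \eqref{eq:noise} by $\kappa$, and use $\kappa\ge\sigma$ and $\kappa\ge\cC/H$. This gives
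\[
\cC Z\le\omega\Lambda\cC+\frac{\theta m}{\sqrt{H}}+Hb,\qquad\cC Z'\le\sqrt{H}\,\omega\Lambda\cC+\theta m+Hb.
\]
By Lemma \ref{lem:core}(iii), $m\le40(\sqrt{H}\,\omega\Lambda\cC+\theta m+Hb)$. Since $m$ is finite and $40\theta\le1/2$, we get $m\le80(\sqrt{H}\,\omega\Lambda\cC+Hb)$. Substituting this into the first inequality yields $\cC Z\le2(\omega\Lambda\cC+Hb)$. Lemma \ref{lem:core}(ii) completes the proof.
\end{proof}

\section{Missing Proofs in Section \ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:unbiased}}

The comparator of \citet{liuzhou} is a convex combination of past iterates. We instead combine the inequalities for the individual past iterates, as in \citet{shamir} and \citet{orabona}. This does not require the value to be convex.

\begin{proof}
Let $\bar{\pi}$ be an $\F^{t-1}$-measurable policy. At a fixed state, let $f(p)\coloneqq\ip{Q^{\pi^{t}}}{p}+h(p)$ and $\varepsilon^{t}\coloneqq\widehat{Q}^{t}-Q^{\pi^{t}}$. The three-point inequality for \eqref{eq:csmd} reads
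\[
\eta_{t}\big(f(\pi^{t+1})-f(\bar{\pi})+\ip{\varepsilon^{t}}{\pi^{t+1}-\bar{\pi}}\big)\le D_{\psi}(\bar{\pi},\pi^{t})-D_{\psi}(\bar{\pi},\pi^{t+1})-\tfrac{1}{2}\Vert\pi^{t+1}-\pi^{t}\Vert^{2}.
\]
Replacing $\pi^{t+1}$ by $\pi^{t}$ on the left costs at most $\eta_{t}(M+\Vert\varepsilon^{t}\Vert_{*})\Vert\pi^{t+1}-\pi^{t}\Vert$. By the AM-GM inequality,
\begin{equation}\label{eq:onestep}
\eta_{t}\big(f(\pi^{t})-f(\bar{\pi})+\ip{\varepsilon^{t}}{\pi^{t}-\bar{\pi}}\big)\le D_{\psi}(\bar{\pi},\pi^{t})-D_{\psi}(\bar{\pi},\pi^{t+1})+\eta_{t}^{2}\big(M^{2}+\Vert\varepsilon^{t}\Vert_{*}^{2}\big).
\end{equation}
As a function of the state, $f(\pi^{t})-f(\bar{\pi})=(I-\gamma P^{\bar{\pi}})(V^{\pi^{t}}-V^{\bar{\pi}})$. This is the performance difference identity \citep{kakadelangford}.

Fix $s$, let $K\coloneqq H(M^{2}+\sigma_{0}^{2})$, and define
\[
\mathcal{D}(\bar{\pi},\pi)\coloneqq\sum_{s'}(I-\gamma P^{\bar{\pi}})^{-1}(s,s')\,D_{\psi}(\bar{\pi}(s'),\pi(s')).
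\]
The weights in this sum are non-negative and $\F^{t-1}$-measurable, and they add up to $H$. Summing \eqref{eq:onestep} with these weights and taking expectations gives
\begin{equation}\label{eq:value}
\eta_{t}\E\big[V^{\pi^{t}}(s)-V^{\bar{\pi}}(s)\big]+\E\mathcal{D}(\bar{\pi},\pi^{t+1})\le\E\mathcal{D}(\bar{\pi},\pi^{t})+K\eta_{t}^{2}.
\end{equation}
Let $F_{t}\coloneqq\E[V^{\pi^{t}}(s)-V^{*}(s)]$, and set
\[
S_{k}\coloneqq\sum_{t=k}^{T}\eta_{t},\qquad q_{k}\coloneqq\sum_{t=k}^{T}\eta_{t}^{2},\qquad\bar{F}_{k}\coloneqq\frac{1}{S_{k}}\sum_{t=k}^{T}\eta_{t}F_{t}.
\]
Summing \eqref{eq:value} over $t\ge1$ with $\bar{\pi}=\pi^{*}$ gives $\bar{F}_{1}\le(HD_{1}+Kq_{1})/S_{1}$. Summing it over $t\ge k$ with $\bar{\pi}=\pi^{k}$ gives $\bar{F}_{k}-F_{k}\le Kq_{k}/S_{k}$. Hence, for $k<T$,
\[
\bar{F}_{k+1}-\bar{F}_{k}=\frac{\eta_{k}(\bar{F}_{k}-F_{k})}{S_{k+1}}\le Kq_{k}\left(\frac{1}{S_{k+1}}-\frac{1}{S_{k}}\right).
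\]
Add these inequalities to the bound on $\bar{F}_{1}$. The left side becomes $\bar{F}_{T}=F_{T}$, and the coefficient of $K\eta_{t}^{2}$ telescopes to $1/S_{(t+1)\land T}$. This proves the first claim. For the linearly decaying step size, $S_{1}\ge\eta\sqrt{T}/2$ and $\eta_{t}^{2}/S_{(t+1)\land T}\le4\eta/T^{3/2}$, which gives the second.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:minimax}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\omega_{0}\coloneqq\sqrt{\iota^{3}/n}$ and $r_{t}\coloneqq\ninf{\Delta^{t}}+\ninf{e^{t}}\le2H$.

\textbf{Step sizes.} We have $\nu\le4\iota/T$ and $\alpha\le80H\iota/n$. For large $C_{0}$, it follows that $\alpha\le1/2$, and also $T\ge n\ge4$. Both $t_{0}-1$ and $T-t_{0}$ are at least $T/4$, and $(1-\nu)^{T/4}\le1/T$. Since $\Lambda\ge\eta(1-(1-\nu)^{t_{0}})/\nu$, we get
\begin{equation}\label{eq:params}
\eta_{1},\eta_{T}\le\frac{\eta}{T},\qquad\eta\le2\nu\Lambda,\qquad\nu\sqrt{\frac{\iota T}{\mm}}\le4\omega_{0},\qquad\alpha\iota\le80H\omega_{0}^{2},\qquad\frac{1}{T}\le\omega_{0}^{2}\le\omega_{0}.
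\end{equation}
These bounds and \eqref{eq:eta} imply
\begin{equation}\label{eq:G}
G\le D+2H\nu\Lambda+\alpha H\Lambda+\frac{\Lambda}{5T}\lesssim D+\Lambda H^{2}\omega_{0}^{2},\qquad\eta_{t}r_{t}\le\nu\left(m+\frac{4\Lambda H}{T}\right).
\end{equation}

\textbf{Noise.} Fix $z$ and omit it from the notation. With $s'=s'_{t}(z)$, the TD error is
\begin{equation}\label{eq:td}
y^{t}=\gamma\big(V^{*}(s')-PV^{*}\big)+\gamma e^{t}(s')-\Delta^{t}.
\end{equation}
Its second moment over $s'$ is therefore at most $(\sigma+r_{t})^{2}$. Under Assumption 3B, $\xi^{t}$ is a martingale difference with
\[
|\xi^{t}|\le\frac{2H}{\mu},\qquad\E\big[(\xi^{t})^{2}\mid\F^{t-1}\big]\le\frac{(\sigma+r_{t})^{2}}{\mu}.
\]
Both $E^{t}$ and $N^{t+1}=\sum_{j\le t}\beta(1-\beta)^{t-j}\Lambda_{j}\xi^{j}$ are sums of the $\xi^{j}$ with deterministic weights. Their increments are at most $2H\eta/\mm$ and $2\alpha H\Lambda$, respectively. The sums of their conditional variances are at most
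\begin{equation}\label{eq:variances}
\frac{T\nu^{2}}{\mm}\left(2\Lambda\sigma+m+\frac{4\Lambda H}{T}\right)^{2}\qquad\text{and}\qquad\alpha(\Lambda\sigma+m)^{2}.
\end{equation}
The first bound uses $\eta_{j}\le2\nu\Lambda$ and \eqref{eq:G}. The second uses $\sum_{k\ge0}\beta^{2}(1-\beta)^{2k}\le\beta=\alpha\mu$.

Apply Lemma \ref{lem:freedman} to all of these sums, of which there are at most $2|\cZ|T$. The lemma allows a random variance, so we may insert the pathwise bounds \eqref{eq:variances} afterwards. By \eqref{eq:params}, with probability at least $1-\delta$, for all $t\in[T]$,
\begin{equation}\label{eq:iid}
|E^{t}|\lesssim\omega_{0}(\Lambda\sigma+m)+\Lambda H\omega_{0}^{2},\qquad|N^{t}|\lesssim\sqrt{H}\,\omega_{0}(\Lambda\sigma+m)+\Lambda H^{2}\omega_{0}^{2}.
\end{equation}

\textbf{Conclusion.} By \eqref{eq:G} and \eqref{eq:iid}, condition \eqref{eq:noise} holds with $\chi=1$, $\omega=C\omega_{0}$ and $b=C(D+\Lambda H^{2}\omega_{0}^{2})$. Here $C$ is an absolute constant that does not depend on $C_{0}$. If $C_{0}\ge(80C)^{2}$, then Lemma \ref{lem:close} gives
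\[
\ninf{V^{\pi^{T}}-V^{*}}\lesssim\cC\omega_{0}+H^{3}\omega_{0}^{2}+\frac{HD}{\Lambda}.
\]
It remains to note that $1/\Lambda\le2\nu/\eta=8\log T/(\eta T)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Lemma \ref{lem:variance} gives $\cC\omega_{0}\lesssim H^{3/2}\omega_{0}$. For $\eta\ge D$, the other two terms in Theorem \ref{thm:main} are $O(H^{3}\omega_{0}^{2})$, and $H^{3}\omega_{0}^{2}\le H^{3/2}\omega_{0}\le1$. If $\epsilon\le1$ and $n\ge C'H^{3}\iota^{3}/\epsilon^{2}$ for a large absolute constant $C'$, then the theorem applies and the error is at most $\epsilon$. In both sampling schemes, the total number of transitions is $|\cZ|n$.
\end{proof}

\section{Missing Proofs in Section \ref{sec:markov}}\label{app:markov}

We use the filtration $\mathcal{G}^{t}$ generated by $z_{1},\dots,z_{t}$. The quantities $Q^{t}$, $V^{t}$, $I^{t}$ and $\bar{y}^{t}$ are $\mathcal{G}^{t}$-measurable. We again fix $z$ and omit it from the notation.

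\begin{lem}\label{lem:poisson}
Under Assumption 3C, let $w_{1},\dots,w_{t}\ge0$, with $t\le T$, be a deterministic unimodal sequence with maximum $\bar{w}$. Let $f_{j}$ be $\mathcal{G}^{j}$-measurable with $|f_{j}|\le b$. With probability at least $1-2Te^{-\iota}$,
\[
\left|\sum_{j\le t}w_{j}f_{j}\left(\frac{I^{j}}{\mu}-1\right)\right|\lesssim\frac{\tm}{\mu}\left(\sqrt{\iota\sum_{j\le t}w_{j}^{2}f_{j}^{2}}+\iota\bar{w}b+\sum_{j<t}w_{j}|f_{j+1}-f_{j}|\right).
\]
\end{lem}

\begin{proof}
Let $\mathsf{K}$ be the kernel of the chain and $\phi\coloneqq\sum_{k\ge0}(\mathsf{K}^{k}(\cdot,z)-\mu(z))$. The distance to stationarity after $k$ steps is at most $2^{-\lfloor k/\tm\rfloor}$, so $|\phi|\le2\tm$. Moreover,
\[
I^{j}-\mu=\big(\phi(z_{j+1})-\mathsf{K}\phi(z_{j})\big)+\big(\phi(z_{j})-\phi(z_{j+1})\big).
\]
The first bracket is a martingale difference bounded by $4\tm$, and Lemma \ref{lem:freedman} bounds its contribution. After summation by parts, the second bracket contributes at most
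\[
2\tm\Big(2\bar{w}b+\sum_{j<t}|w_{j+1}f_{j+1}-w_{j}f_{j}|\Big)\le2\tm\Big(4\bar{w}b+\sum_{j<t}w_{j}|f_{j+1}-f_{j}|\Big).
\]
Here we used $\sum_{j<t}|w_{j+1}-w_{j}|\le2\bar{w}$, which follows from unimodality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
The bounds \eqref{eq:params} and \eqref{eq:G} remain valid. We split the noise as
\[
\xi^{j}=\frac{I^{j}}{\mu}\big(y^{j}-\bar{y}^{j}\big)+\left(\frac{I^{j}}{\mu}-1\right)\bar{y}^{j}.
\]
Below, we apply Lemma \ref{lem:freedman} or Lemma \ref{lem:poisson} at most six times for each $z$ and $t$. By the choice of $\iota$, all the resulting bounds hold together with probability at least $1-\delta$.

\textbf{Visit counts.} For large $C_{0}$, we have $\chi\iota\le n$ and $\chi\alpha\iota\le1$. Apply Lemma \ref{lem:poisson} with $f_{j}=1$, first for $w_{j}=1$ and then for $w_{j}=\beta(1-\beta)^{t-j}$. We get
\[
\sum_{j\le T}\frac{I^{j}}{\mu}\lesssim T\left(1+\sqrt{\frac{\chi\iota}{n}}+\frac{\chi\iota}{n}\right)\lesssim T,\qquad\sum_{j\le t}\beta(1-\beta)^{t-j}\frac{I^{j}}{\mu}\lesssim1+\sqrt{\chi\alpha\iota}+\chi\alpha\iota\lesssim1.
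\]

\textbf{First part of the noise.} This part is a martingale difference bounded by $2H/\mu$. By \eqref{eq:td}, its conditional variance is at most $I^{j}(\sigma+r_{j})^{2}/\mu^{2}$. The visit counts show that \eqref{eq:variances} still holds up to absolute constants. Hence its contributions to $E^{t}$ and $N^{t}$ satisfy \eqref{eq:iid}.

\textbf{Second part of the noise.} Lemma \ref{lem:actor} implies $|V^{j+1}-V^{j}|\le2\alpha H+V^{j}-V^{j+1}$. Since $\bar{y}^{j}=c+\gamma PV^{j}-Q^{j}$,
\[
|\bar{y}^{j+1}-\bar{y}^{j}|\le3\alpha H+PV^{j}-PV^{j+1}.
\]
We have $PV^{j}\in[0,H]$, so for unimodal weights, summation by parts gives
\[
\sum_{j<t}w_{j}|\bar{y}^{j+1}-\bar{y}^{j}|\le3\alpha H\sum_{j\le t}w_{j}+H\bar{w}.
\]
Also, $|\bar{y}^{j}|\le r_{j}\land H$. We now apply Lemma \ref{lem:poisson} with $f_{j}=\bar{y}^{j}$.

For $w_{j}=\eta_{j}$, the bounds \eqref{eq:params} and \eqref{eq:G} show that the contribution to $E^{t}$ is at most a constant times
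\[
\frac{\tm}{\mm}\left(\nu\sqrt{\iota T}\Big(m+\frac{\Lambda H}{T}\Big)+\iota\eta H+\alpha H\Lambda\right)\lesssim\sqrt{\chi}\,\omega_{0}m+\chi\Lambda H^{2}\omega_{0}^{2}.
\]
The weights $w_{j}=\beta(1-\beta)^{t-j}\Lambda_{j}$ are increasing. They satisfy $\bar{w}\le\beta\Lambda$, $\sum_{j}w_{j}\le\Lambda$ and $\sum_{j}w_{j}^{2}r_{j}^{2}\le\beta m^{2}$. The contribution to $N^{t+1}$ is therefore at most a constant times
\[
\frac{\tm}{\mu}\left(\sqrt{\iota\beta}\,m+\iota\beta\Lambda H+\alpha H\Lambda\right)\lesssim\sqrt{\chi H}\,\omega_{0}m+\chi\Lambda H^{2}\omega_{0}^{2}.
\]

\textbf{Conclusion.} Adding the two parts, we see that \eqref{eq:noise} holds with $\omega=C\omega_{0}$ and $b=C(D+\chi\Lambda H^{2}\omega_{0}^{2})$, for an absolute constant $C$ that does not depend on $C_{0}$. If $C_{0}\ge(80C)^{2}$, then Lemma \ref{lem:close} applies, and $1/\Lambda\le8\log T/(\eta T)$ gives the stated error bound. The bound on the trajectory length follows from Lemma \ref{lem:variance}, by taking $n$ to be at least a large constant times $H^{3}\iota^{3}(\epsilon^{-2}+\chi/\epsilon)$.
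\end{proof}

\end{document}
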